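# The Exact Privacy Exponent of Asynchronous Decentralized Parallel SGD

Claude

*Autonomous unpublished manuscript*

## Abstract

In decentralized learning every worker perturbs its own gradients, and one hopes that the noise of all $K$ workers jointly protects each record. The privacy theorem of A(DP)²SGD, due to Xu, Zhang and Wang, asserts this: it prescribes noise proportional to $1/K$, as with a trusted server. In this paper, we determine the noise that the algorithm's output actually needs for smooth non-convex losses under uniformly random pairwise averaging. With learning rate $\eta$ and smoothness $L$, the correct factor is $K^{-1/p}$ up to logarithms, where $p\in[1,2]$ solves
$$(1+2\eta L)^p+3=2^{p+1},$$
and $p=2$ once $\eta L\ge(\sqrt5-1)/2$. The lower bound needs only one final model, and the schedule may be secret. The upper bound allows all final models and the schedule to be published. Consequently the original privacy theorem is false as stated. For long runs, its scaling is valid exactly when $\eta L=O(1/\log K)$.

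## 1 Introduction

Distributed learning fits one model to data that stays with $K$ workers. If worker $k$ holds a dataset $D_k$ of $n$ records, the task is
$$\min_{w\in\mathbb R^d}\ \frac1{Kn}\sum_{k=1}^K\sum_{\xi\in D_k}f(w;\xi).$$
Asynchronous decentralized parallel SGD (ADPSGD) [14] needs neither a server nor a synchronization barrier. In each iteration, one worker takes a gradient step and averages its model with a neighbor. A(DP)²SGD [16] adds Gaussian noise of standard deviation $\sigma$ to each gradient.

For $G$-Lipschitz losses and $T$ iterations, there are two benchmark noise levels:
$$\sigma_{\rm loc}=\frac{G\sqrt{T\ln(1/\delta)}}{n\epsilon\sqrt K},\qquad \sigma_{\rm cen}=\frac{G\sqrt{T\ln(1/\delta)}}{n\epsilon K}.$$
At the first, each worker is protected by its own noise. At the second, a trusted server pools the noise of all workers. Theorem 2 of [16] claims the second level without a server.

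Two effects compete here. On one side, averaging spreads the influence of a record over many workers, whose noise can then mask it. On the other, negative curvature can enlarge that influence while it is still concentrated. Both effects depend on a random schedule, which the loss function cannot anticipate.

In this paper, we quantify the outcome. Our contributions are as follows.

- We construct smooth losses for which a single final model forces $\sigma\gtrsim\sigma_{\rm cen}(K/\ln^3K)^{1-1/p}$. This refutes the privacy theorem of [16] for every fixed $\eta L>0$.
- We prove a privacy guarantee with the same exponent, for the unmodified algorithm with mini-batches. It needs neither convexity nor a bounded domain.
- We locate both transitions. The trusted-server rate holds up to $\eta L\asymp1/\log K$ and no further. All polynomial gain over $\sigma_{\rm loc}$ disappears at $\eta L=(\sqrt5-1)/2$.

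## 2 Related Work

### 2.1 Differential Privacy

**Definition 1 ($(\epsilon,\delta)$-DP [10]).** A mechanism $\mathcal M$ is $(\epsilon,\delta)$-DP if $\Pr[\mathcal M(D')\in E]\le e^\epsilon\Pr[\mathcal M(D)\in E]+\delta$ for every event $E$, whenever $D'$ is obtained from $D$ by replacing one record.

Feldman et al. [11] bound the privacy loss of a last iterate by cancelling a discrepancy gradually against later noise. Chien and Li [6] extend this shift method to non-convex losses on a bounded domain. Our upper bound also uses shifts, and its main task is to allocate them over a random network. To handle mini-batches we control the posterior probability that a record was sampled, an idea of Choquette-Choo et al. [7].

In the negative direction, Annamalai [1] and Cebere et al. [4] show that non-convex losses can retain intermediate information in the last iterate of centralized SGD. We borrow this principle. In our setting the loss must also collect the information from a random network, within a fixed curvature budget.

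### 2.2 Private Distributed Learning

The proof in [16] treats sampling a worker and then a local batch as uniform sampling from all $Kn$ records. Hasırcıoğlu and Gündüz [12] and Bun et al. [3] show that such clustered sampling can give much weaker privacy when its result is released. This does not decide the privacy of the final models.

Muffliato [8] obtains amplification from gossip, and its optimization guarantee uses many averaging rounds between gradient steps. Bellet et al. [2] and Koskela and Kulkarni [13] analyze gossip as a linear Gaussian mechanism, and the latter give conditions for the centralized rate. They note that this calibration need not cover gradients evaluated at states outside the released view. Such gradients are the source of our exponent.

Chatterjee et al. [5] view repeated pairwise averaging as a fragmentation process. The equation for $p$ is the characteristic equation of a weighted fragmentation, in the sense of Durrett and Liggett [9]. We use these viewpoints, but none of their theorems.

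## 3 The A(DP)²SGD Algorithm

All local models start at $0$. Iteration $t=0,\dots,T-1$ consists of the following steps.

- **Sample workers.** Draw a uniform ordered pair $(a,b)=(a_t,b_t)$ of distinct workers. We call $a$ *active* and $b$ *passive*. The sequence of pairs is the *schedule*.
- **Compute gradients.** Let $g_t$ be the mean of $\nabla f(w_a;\xi)$ over a uniform $B$-subset of $D_a$.
- **Average and update.** With $\mathbf n_t\sim\mathcal N(0,\sigma^2I)$, set simultaneously
$$w_a\leftarrow\tfrac12(w_a+w_b)-\eta(g_t+\mathbf n_t),\qquad w_b\leftarrow\tfrac12(w_a+w_b).$$

The output is the list of final local models. This is Algorithm 1 of [16] with zero staleness. The gradient is normalized as a mean, as in the privacy proof of that paper.

The expected averaging matrix has spectral gap $1/(K-1)$. No distribution over pairs has a larger gap, because every pair-averaging matrix has trace $K-1$.

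## 4 Theoretical Analysis

We first define the exponent and then state the two bounds. Throughout, $c$ and $C$ denote positive absolute constants.

**Assumption 1.** Every $f(\cdot;\xi)$ is $G$-Lipschitz and has an $L$-Lipschitz gradient.

Put $\lambda=\eta L$, $\omega=\frac12+\lambda$, $\lambda_*=(\sqrt5-1)/2$, and
$$m(r)=\tfrac12\left(\omega^r+3\cdot2^{-r}\right).$$
Suppose $\lambda\le\lambda_*$, that is, $\omega^2\le5/4$. Then $m(1)=1+\lambda/2$, $m(2)\le1$, and $-1\le m'\le-1/6$ on $[1,2]$. Hence $m(p)=1$ has a unique root $p\in[1,2]$, and
$$\lambda/2\le p-1\le3\lambda.\tag{1}$$
The proofs also use
$$m(3)\le9/10,\qquad m(r)\le7/8\quad\text{for }2p\le r\le4.\tag{2}$$
The second bound follows from convexity, $m(4)\le7/8$, and the identity $m(2p)=2-6\cdot2^{-p}+6\cdot4^{-p}$. For $\lambda>\lambda_*$ we set $p=2$.

| $\eta L$ | 0 | 0.142 | 0.285 | 0.418 | 0.5 | $\ge\lambda_*\approx0.618$ |
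|---|---|---|---|---|---|---|
| $1/p$ | 1 | 0.9 | 0.8 | 0.7 | $\log_32$ | 0.5 |

*Table 1: The required noise scales as $K^{-1/p}$. Learning rates are rounded.*

The following heuristic explains the exponent. Under the worst curvature, a perturbation splits with weights $(\omega,\frac12)$ at an active worker and $(\frac12,\frac12)$ at a passive one. The sum of the $p$-th powers of the fragments is therefore conserved on average. By the time there are $K$ fragments, they have size $K^{-1/p}$ and total squared norm $K^{1-2/p}$. A worker is active about $T/K$ times, which suggests a squared sensitivity of order $TK^{-2/p}$.

### 4.1 Lower Bound

**Theorem 1.** Let $K\ge C$, $T\ge CK\ln^2K$, $\eta L\ge1/\ln K$, $\nu\in[K/T,1]$, $0<\epsilon\le1$ and $0<\delta\le c\epsilon^2$. Fix
$$0<s\le c\,\frac{\sqrt{T\ln(1/\delta)}}{K\epsilon}\left(\frac K{\ln^3K}\right)^{1-1/p}.$$
There is a dimension $d$ such that the following holds for all sufficiently large $n$, with $B=\lceil\nu n\rceil$ and $\sigma=sG/n$.

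For some bounded loss satisfying Assumption 1, and two datasets differing in one record of a worker $u$, the average of the final models violates $(\epsilon,\delta)$-DP. So does the final model of each single worker $v\ne u$.

Every participant sees its own final model, so the theorem also applies to the view of any participant other than $u$.

**Proposition 1.** For every fixed $\eta L>0$, Theorem 2 of [16] fails for all sufficiently large $K$.

*Proof.* In that theorem take $B=n$, $T=K^2$, $\epsilon=1$, $\mu=1/2$ and a small constant $\delta$, so that $\alpha=2\ln(1/\delta)+1$. Its conditions become $1\le20\alpha/3$ and $\alpha\le\ln(K/(1+10\alpha))$, and both hold for large $K$. It then asserts privacy at $\sigma=\sqrt{40\alpha}\,G/n$. Since $p>1$, the value $s=\sqrt{40\alpha}$ lies in the range of Theorem 1 for large $K$. ∎

### 4.2 Privacy Guarantee

**Theorem 2.** Let Assumption 1 hold, with $K\ge2$, $0<\epsilon\le1$ and $0<\delta\le1/2$. Put $\Lambda=\ln(KT/\delta)$. The final local models and the schedule are jointly $(\epsilon,\delta)$-DP whenever
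$$\sigma\ge\frac{CG\sqrt{\ln(1/\delta)}}\epsilon\left(\frac{\sqrt T\,\bigl(1+(p-1)\ln K\bigr)^2}{nK^{1/p}}+\frac{\Lambda^{3/2}}B\right).$$

The second term is of lower order in long runs. Combining the theorems with (1) gives the following.

**Proposition 2.** Let $K\ge C$, $\nu\in(0,1]$, $\epsilon\le1$, $\delta\le c\epsilon^2$ and $T\ge K^2\Lambda^3/\nu^2$. Let $\mathcal R$ be the infimum of the ratios $\sigma/\sigma_{\rm cen}$ that make the output $(\epsilon,\delta)$-DP for all $n$, $d$ and losses satisfying Assumption 1, with $B=\lceil\nu n\rceil$. Then
$$\mathcal R\le CK^{1-1/p}\bigl(1+(p-1)\ln K\bigr)^2,$$
and $\mathcal R\ge c(K/\ln^3K)^{1-1/p}$ when $\eta L\ge1/\ln K$. In particular, $\mathcal R$ stays bounded as $K\to\infty$ if and only if $\eta L=O(1/\ln K)$.

**Remark 1.** For our schedule, the condition $C_1>0$ in the convergence theorem of [16] forces $\eta L=O(1/K)$. In that range, Theorem 2 supplies a valid proof of the claimed scaling for the final models, up to constants and the additive term.

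**Remark 2.** Full-batch synchronous SGD with exact averaging is a composition of $T/K$ Gaussian mechanisms, each with sensitivity $2G/(Kn)$ and noise $\sigma/\sqrt K$. It needs only $O(\sigma_{\rm cen})$ at every learning rate. Thus equal noise, the basis of the experimental comparison in [16], does not imply equal privacy of the released models.

## 5 Conclusion

This paper determines the power of $K$ in the noise required by the output of A(DP)²SGD. As $\eta L$ grows, it moves continuously from the trusted-server value to the local one.

Both bounds concern uniform pairs without staleness. The lower bound uses large $n$ and $d$, which we have not quantified. The upper bound protects the output, and makes no claim about intermediate messages. Other topologies and stale gradients remain to be studied.

## Broader Impact Statement

Noise calibrated by the trusted-server formula can give less protection than advertised in a decentralized system. Our hard losses are artificial and do not demonstrate an attack on standard models. They show that a guarantee based only on Lipschitz continuity and smoothness must account for the learning rate, or else use nearly the local noise level.

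## References

[1] M. S. M. S. Annamalai. It's our loss: No privacy amplification for hidden state DP-SGD with non-convex loss. AISec, 2024.

[2] A. Bellet, E. Cyffers, D. Frey, R. Gaudel, D. Lerévérend, F. Taïani. Unified privacy guarantees for decentralized learning via matrix factorization. arXiv:2510.17480.

[3] M. Bun, J. Drechsler, M. Gaboardi, A. McMillan, J. Sarathy. Controlling privacy loss in sampling schemes: An analysis of stratified and cluster sampling. FORC, 2022.

[4] T. Cebere, A. Bellet, N. Papernot. Tighter privacy auditing of DP-SGD in the hidden state threat model. ICLR, 2025.

[5] S. Chatterjee, P. Diaconis, A. Sly, L. Zhang. A phase transition for repeated averages. Annals of Probability, 2022.

[6] E. Chien, P. Li. Convergent privacy loss of Noisy-SGD without convexity and smoothness. arXiv:2410.01068.

[7] C. Choquette-Choo, A. Ganesh, T. Steinke, A. Thakurta. Privacy amplification for matrix mechanisms. ICLR, 2024.

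[8] E. Cyffers, M. Even, A. Bellet, L. Massoulié. Muffliato: Peer-to-peer privacy amplification for decentralized optimization and averaging. NeurIPS, 2022.

[9] R. Durrett, T. Liggett. Fixed points of the smoothing transformation. Z. Wahrscheinlichkeitstheorie verw. Gebiete, 1983.

[10] C. Dwork, K. Kenthapadi, F. McSherry, I. Mironov, M. Naor. Our data, ourselves: Privacy via distributed noise generation. EUROCRYPT, 2006.

[11] V. Feldman, I. Mironov, K. Talwar, A. Thakurta. Privacy amplification by iteration. FOCS, 2018.

[12] B. Hasırcıoğlu, D. Gündüz. Privacy amplification via random participation in federated learning. Preprint, 2022.

[13] A. Koskela, T. Kulkarni. Differential privacy of decentralized learning: Centralized rate conditions and nearly tight guarantees. arXiv:2505.19969.

[14] X. Lian, W. Zhang, C. Zhang, J. Liu. Asynchronous decentralized parallel stochastic gradient descent. ICML, 2018.

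[15] I. Mironov. Rényi differential privacy. CSF, 2017.

[16] J. Xu, W. Zhang, F. Wang. A(DP)²SGD: Asynchronous decentralized parallel stochastic gradient descent with differential privacy. arXiv:2008.09246.

## Appendix A: Proof of Theorem 1

We repeatedly use the Paley–Zygmund inequality: $\Pr(X\ge\frac12\mathbb EX)\ge(\mathbb EX)^2/(4\mathbb EX^2)$ for $X\ge0$.

By decreasing $L$, we may assume $\lambda\le\lambda_*$. Let $C_0$ be a large absolute constant, take $K$ large in terms of $C_0$, and set
$$\ell=\lceil C_0\ln K\rceil,\quad\beta=1/\ell,\quad J=\lfloor T/(8K\ell)\rfloor,\quad y_*=(K/\ell^3)^{1/p},\quad\psi_*=y_*^{p-1}.$$
Then $\beta\le\lambda$, $y_*\ge1$ and $\psi_*^2\le K/\ell^3$. We fix two smooth functions.

- The bump $\chi:\mathbb R\to[0,1]$ equals $1$ on $[-\frac12,\frac12]$, vanishes outside $(-1,1)$, and has $|\chi'|\le3$. Put $\chi_j(x)=\chi(x/\ell-2j)$ for $1\le j\le J$. At most one $\chi_j(x)$ is nonzero.
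- The curvature $\kappa$ is nondecreasing. It equals $-\beta$ on $(-\infty,0]$, $\beta$ on $[2^{-T},2]$, and $\lambda$ on $[3,\infty)$.

**Step 1: A limiting process.** Each worker holds a *clock* $x\in\mathbb R$, *tags* $y_j\in\mathbb R$ and *registers* $z_j\in\mathbb R^{d_0}$, all initially zero. In each iteration the pair averages these variables. The active worker then adds the following increments, computed from its values before averaging:
$$\begin{aligned}
x&:\quad1,\\
y_j&:\quad\lambda(y_j-3)_++\mathbf 1[a_t=u]\,y_*\chi_j(x),\\
z_j&:\quad\kappa(y_j)z_j+\nu^{-1}I_t\chi_j(x)e_1+\mathcal N(0,16s^2I).
\end{aligned}\tag{3}$$
Under the first dataset, $I_t=0$. Under the second, $I_t$ is $\mathbf 1[a_t=u]$ times an independent Bernoulli$(\nu)$ variable. We call the second term in the tag increment a *kick*.

The tags mark the workers that currently carry a large part of the signal. Each register is damped before its window, amplified selectively during it, and amplified uniformly afterwards.

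Clocks and tags depend only on the schedule, and given the schedule the registers evolve linearly. Let $\phi_{j,i}\ge0$ be the coefficient with which an increment to register $j$ at iteration $i$ enters the released model. With $0/0=0$, define
$$\gamma_i=\mathbf 1[a_i=u]\sum_j\chi_j(x_u^i)\frac{\phi_{j,i}}{\|\phi_j\|_2}.$$

**Lemma 1.** Suppose the release is the average model, or the model of an independent uniformly random worker. Then the expected number of $i$ with $\gamma_i\ge c\psi_*/\sqrt{K\ell}$ is at least $cT/K$.

The proof is in Appendix B.

**Step 2: A loss that realizes the process.** Write the parameter as
$$w=\frac{\eta G}4\left(x,\ \frac y{\sqrt n},\ \frac zn\right).$$
With $\varrho=\ln n$, put $\operatorname{lin}(t)=\varrho\sin(t/\varrho)$ and $\operatorname{sq}(t)=\varrho^2(1-\cos(t/\varrho))$. On vectors, $\operatorname{sq}$ is summed over the entries. Define $f(w;\xi)=-\eta G^2\hat f_\xi/16$, where for $\xi\in\{0,1\}$
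$$\hat f_\xi=\operatorname{lin}(x)+\frac1n\sum_j\Bigl[\lambda\operatorname{sq}((y_j-3)_+)+\xi y_*\chi_j(x)\operatorname{lin}(y_j)\Bigr]+\frac1{n^2}\sum_j\kappa(y_j)\operatorname{sq}(z_j),$$
and
$$\hat f_2=\ell\sum_j\chi_j(x)\sin\frac{z_{j,1}}{n\ell}.$$
In the first dataset, all records of $u$ equal $1$ and all other records equal $0$. The second dataset replaces one record of $u$ by $2$.

Let $\mathsf S$ be the diagonal matrix with entries $1,\sqrt n,n$ on the three blocks. Then $\|\nabla f\|=\frac G4\|\mathsf S\nabla\hat f\|$, and $\eta\nabla^2f=-\mathsf S\nabla^2\hat f\,\mathsf S$ almost everywhere. As $n\to\infty$, the following hold uniformly in $w$.

- For $\xi\in\{0,1\}$, we have $\|\mathsf S\nabla\hat f\|\le1+o(1)$. Up to $o(1)$, the scaled Hessian is diagonal with entries in $[-\lambda,\lambda]$.
- For $\xi=2$, we have $\|\mathsf S\nabla\hat f\|\le\sqrt{10}$. The scaled Hessian has norm at most $C/\ell$, which is at most $\lambda$ for large $C_0$.

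After multiplication by a factor $1-o(1)$, the loss therefore satisfies Assumption 1. It is also bounded.

A gradient step adds the batch mean of $\mathsf S^2\nabla\hat f$ to $(x,y,z)$. The noise has standard deviation $4s$ in $z$, and tends to zero in $x$ and $y$. Since $n/B\to1/\nu$, the update maps converge locally uniformly to the continuous maps (3). As $T$ is fixed, the rescaled output converges in law to that of (3).

The inequality in Definition 1 passes to weak limits: apply it to continuous $[0,1]$-valued tests, and then approximate indicators. So it suffices to show that (3) is not private for large $d_0$.

**Step 3: The test.** Given the schedule and $(I_t)$, the released registers $Z_j$ are independent Gaussians. Their means are $\nu^{-1}\sum_iI_i\chi_j(x_u^i)\phi_{j,i}e_1$, and their covariances are $16s^2\|\phi_j\|_2^2I$. The observer computes
$$\frac1{\sqrt J}\sum_j\frac{\sqrt{d_0}\,Z_{j,1}}{\|Z_j\|_2},$$
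using an independent standard normal for any summand with $Z_j=0$. This requires no knowledge of the schedule.

As $d_0\to\infty$, the statistic converges in law to $\mathcal N(0,1)$ under the first dataset. Under the second, it converges to a mixture of $\mathcal N(\mu,1)$ with
$$\mu=\frac1{4s\nu\sqrt J}\sum_iI_i\gamma_i\ge0.$$

Count the iterations of Lemma 1 that also have $I_i=1$. This count has mean at least $c\nu T/K$. It is bounded by a Binomial$(T,\nu/K)$ variable, whose second moment is at most $2(\nu T/K)^2$. By Paley–Zygmund and $JK\ell\le T$,
$$\Pr\left(\mu\ge\frac{c\sqrt T\,\psi_*}{sK}\right)\ge2c_1$$
for an absolute $c_1>0$. A random worker equals $u$ with probability $1/K$, and the other workers are symmetric. Hence the probability is at least $c_1$ for each fixed $v\ne u$.

Put $r=\sqrt{\ln(1/\delta)/2}$ and $\mu_0=6\epsilon/(c_1r)$. For small enough $c$ in the theorem, we have $\mu_0\le r$ and $\Pr(\mu\ge\mu_0)\ge c_1$. Also $\Pr(\mathcal N(0,1)>r)>e^{-r^2}=\sqrt\delta$.

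On $(r,\infty)$, the density of $\mathcal N(\mu_0,1)$ is at least $e^{\mu_0r/2}$ times that of $\mathcal N(0,1)$. Let $P_1$ and $P_2$ be the limiting probabilities that the statistic exceeds $r$ under the two datasets. Since Gaussian tails increase with the mean,
$$P_2-e^\epsilon P_1\ge P_1\left[c_1(e^{\mu_0r/2}-1)-(e^\epsilon-1)\right]\ge\epsilon P_1>\epsilon\sqrt\delta\ge\delta.$$
Privacy therefore fails for large $d_0$. ∎

## Appendix B: Proof of Lemma 1

Fix $j$ and drop it from tags and coefficients. Subscripts $k,a,b,u$ now denote workers. A prime denotes the value after one iteration, $\Delta$ denotes the increment, and $\mathbb E_t$ conditions on the pairs before iteration $t$. The constants $c,C$ in this appendix do not depend on $C_0$. Put
$$t_0=(2j-2)K\ell,\qquad t_1=(2j+2)K\ell,\qquad t_2=(2j+3)K\ell\le T/2.$$

**Step 1: The clock.** The mean clock at time $t$ is $t/K$. The sum $W$ of squared deviations from it satisfies $\mathbb E_t\Delta W\le-W/(K-1)+1$. By symmetry, $\mathbb E(x_u^t-t/K)^2\le1$.

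Let $\mathcal I=\{i\in[t_0,t_1):a_i=u,\ \chi_j(x_u^i)=1\}$. Chebyshev's inequality and binomial domination give
$$\mathbb E|\mathcal I|\ge\ell/4,\qquad\mathbb E|\mathcal I|^2\le20\ell^2.\tag{4}$$
Chebyshev's inequality also bounds the probability of a nonzero kick outside $[t_0,t_1)$ by $\frac2K\sum_{r\ge2K\ell}(r/K-\ell)^{-2}\le C/\ell$.

We now analyze a *modified process*, in which those kicks are deleted and $\kappa$ is replaced by $\beta$ from iteration $t_2$ on. Step 7 returns to the original.

**Step 2: A second-moment potential.** Define
$$\psi(y)=\max(1,y)^{p-1},\qquad\Phi=\sum_ky_k\psi(y_k),\qquad\tau=\min\{t:\Phi_t>K/\ell\}.$$
Let $z\in\mathbb R_+^K$ evolve by $z_a'=\omega_az_a+z_b/2$ and $z_b'=(z_a+z_b)/2$. Here $0\le\omega_a\le\omega$, and $\omega_a\le\frac12+\beta$ if $y_a\le2$. This covers the response of a register to one increment. Apart from kicks, it also covers the tag itself. Put
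$$\hat z_k=\psi(y_k)z_k,\qquad S=\sum_k\hat z_k,\qquad R=\sum_k\hat z_k^2,\qquad U=\psi_*z_u.$$

Let $t<\tau$, and first omit the kick. Set $P_k=(1+2y_k)^{p-1}$. Since $2p-2\le p$, we have $\sum_k(P_k^2-1)\le9\Phi\le9K/\ell$. So for the partner of any given worker, both $P$ and $P^2$ have mean at most $1+18/\ell$.

The inequality $\psi(y+\tilde y)\le\psi(y)(1+\tilde y)^{p-1}$ shows that an input $\hat z_k$ contributes at most $\hat z_kP_{\rm partner}$ times a multiplier to each output. There are four multipliers, two for each role of $k$:

- If $y_k>2$, they are $\omega^p,2^{-p},2^{-p},2^{-p}$.
- If $y_k\le2$, they are $\frac12+\beta,\frac12,\frac12,\frac12$.

In both cases half their sum is at most $1+\beta$. By (2), half the sum of their squares is at most $7/8$. The cross terms in $R'$ have expectation at most
$$\frac C{K^2}\Bigl(\sum_k\hat z_kP_k\Bigr)^2\le\frac C{K^2}\Bigl(S+3\sqrt{RK/\ell}\Bigr)^2.$$
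Thus, without the kick,
$$\mathbb E_t\Delta S\le\frac{CS}{K\ell},\qquad\mathbb E_t\bigl[(\Delta S)^2+\hat z_a'^2\bigr]\le\frac{CR}K,\qquad\mathbb E_t\Delta R\le-\frac R{5K}+\frac{CS^2}{K^2}.\tag{5}$$

Next consider $U$. Worker $u$ takes each role with probability $1/K$, and its partner is uniform. Using $\omega+\frac12\le\frac53$, $\omega^2+\frac14\le\frac32$ and $\psi_*^2\le K/\ell^3$, we get
$$\mathbb E_t\Delta U\le-\frac U{3K}+\frac{CS}{K\ell},\qquad\mathbb E_t\Delta(U^2)\le-\frac{U^2}{4K}+\frac{CR}{K\ell^3},$$
$$\mathbb E_t[U'\mathbf 1_{a=u}]\le\frac{2U}K+\frac{CS}{K\ell},\qquad\mathbb E_t\bigl[(\Delta U)^2+U'^2\mathbf 1_{a=u}\bigr]\le\frac CK\Bigl(U^2+\frac R{\ell^3}\Bigr).$$

Because $\psi$ is subadditive, a kick raises $\hat z_u'$ by at most $U'$. It raises the square by at most $\vartheta\hat z_u'^2+(1+1/\vartheta)U'^2$ for any $\vartheta>0$. Taking $\vartheta$ to be a small constant, we obtain, with kicks included,
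$$\mathbb E_t\Delta(S+6U)\le\frac{CS}{K\ell},\qquad\mathbb E_t\bigl(\Delta(S+6U)\bigr)^2\le\frac{C(R+U^2)}K,$$
$$\mathbb E_t\Delta R\le-\frac R{10K}+\frac{CU^2}K+\frac{CS^2}{K^2}.$$
Let $V=(S+6U)^2+C_1R+C_2U^2$, choosing first $C_1$ and then $C_2$ large. Then $S^2\le V\le C(S^2+U^2)$, and
$$\mathbb E_tV'\le\Bigl(1+\frac C{K\ell}\Bigr)V\qquad(t<\tau).\tag{6}$$
Since $t_2-t_0=5K\ell$, the expectation of the stopped potential grows by at most a constant factor on $[t_0,t_2]$.

**Step 3: The tags settle.** Before $\tau$, we have $\mathbb E_t\Delta y_u\le(-y_u/3+2+y_*)/K$. Hence $\mathbb E[y_u^t\mathbf 1_{\tau>t}]\le Cy_*$.

A kick applied to a value $y$ raises $\Phi$ by at most $2\psi_*y+2y_*^p$. Applying (5) with $z=y$ gives $\mathbb E\Phi_{t_2\wedge\tau}\le C\ell y_*^p=CK/\ell^2$. Therefore
$$\Pr(\tau\le t_2)\le C/\ell.$$

There are no kicks after $t_1$. The excesses $o_k=(y_k-1)_+$ then satisfy $o_a'\le\omega o_a+o_b/2$ and $o_b'\le(o_a+o_b)/2$. Put $Q=\sum_ko_k^3$. Before $\tau$ at most $K/\ell$ excesses are nonzero, so Hölder's inequality gives $(\sum o_k)(\sum o_k^2)\le KQ/\ell$. By (2),
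$$\mathbb E_t\Delta Q\le-\frac Q{5K}+\frac{CQ}{K\ell}\le-\frac Q{6K}.$$
It follows that $\Pr(\tau>t_2,\ \max_ky_k^{t_2}>2)\le K^3e^{-\ell/6}=o(1)$.

Finally, let a rumor start at $u$ at time $t_1$ and spread through every pair. The expected time to reach all workers is
$$\sum_{r=1}^{K-1}\frac{K(K-1)}{2r(K-r)}\le2K\ln K.$$
So it finishes by $t_2$ with probability at least $1-2/C_0$. In each iteration, both output tags are at least half of either input tag. If the rumor finishes and $\mathcal I\ne\emptyset$, all tags at time $t_2$ are therefore at least $2^{-T}$.

**Step 4: Noise added before $t_2$.** Let $z^{(i)}$ be the register response to a unit increment at iteration $i$. It equals $e_{a_i}$ at time $i+1$.

For $t_0\le i<t_2$, its potential starts at $V_{i+1}\le C(P_a^2P_b^2+\psi_*^2\mathbf 1_{a=u})$. This has expectation at most $C$ on $\{\tau>i\}$.

For $i<t_0$, all tags vanish until $t_0$. During that period $\mathbb E_t\Delta S=-\beta S/K$ and $\mathbb E_t(\Delta S)^2\le R/K$. By (5), the mean of $S^2+10R$ contracts by a factor $1-\beta/K$ per iteration. By symmetry, $\mathbb EU^2=\psi_*^2\mathbb ER/K\le\mathbb ER$. Hence $\mathbb EV_{t_0}\le Ce^{-(t_0-i)/(K\ell)}$.

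Applying (6) and summing over $i$ gives
$$\mathbb E\Bigl[\mathbf 1_{\tau>t_2}\sum_{i<t_2}\|z^{(i),t_2}\|_1^2\Bigr]\le CK\ell.\tag{7}$$

**Step 5: Noise added after $t_2$.** For $t\ge t_2$, let $\varphi^t\in\mathbb R_+^K$ list the coefficients of the time-$t$ registers in the release, and put $\pi^t=\varphi^t/\|\varphi^t\|_1$. The update matrix is symmetric. So, backwards in time, $\varphi$ undergoes pair averaging followed by the addition of $\beta$ times the old $\varphi_a$ at $a$. Its $\ell_1$ norm is multiplied by $1+\beta\pi_{a_t}^{t+1}\ge1$. Expanding the square gives
$$\mathbb E\|\pi^t\|_2^2\le\Bigl(1-\frac1{2K}\Bigr)\mathbb E\|\pi^{t+1}\|_2^2+\frac2{K^2},$$
and hence $\mathbb E\|\pi^t\|_2^2\le4/K+e^{-(T-t)/(2K)}$.

Let $N_t=\sum_{i\ge t}\phi_i^2/\|\varphi^t\|_1^2$. Since $\phi_t=\varphi_{a_t}^{t+1}$,
$$N_t=\frac{N_{t+1}+(\pi_{a_t}^{t+1})^2}{(1+\beta\pi_{a_t}^{t+1})^2}\le(1-\beta\pi_{a_t}^{t+1})N_{t+1}+(\pi_{a_t}^{t+1})^2.$$
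The worker $a_t$ is independent of later pairs. Thus $\mathbb EN_t\le(1-\beta/K)\mathbb EN_{t+1}+\mathbb E\|\pi^{t+1}\|_2^2/K$. Since $T-t_2\ge K\ell\ln K$, we conclude that $\mathbb EN_{t_2}\le C\ell/K$.

The vector $\pi=\pi^{t_2}$ is exchangeable and independent of the earlier pairs. For every fixed $z\ge0$, exchangeability and Cauchy–Schwarz give
$$\mathbb E\,K\langle\pi,z\rangle=\|z\|_1,\qquad\mathbb E\bigl(K\langle\pi,z\rangle\bigr)^2\le5\|z\|_1^2.\tag{8}$$
Normalize $\bar\phi_i=K\phi_i/\|\varphi^{t_2}\|_1$. For $i<t_2$, this equals $K\langle\pi,z^{(i),t_2}\rangle$. Combining (7), (8) and the bound on $N_{t_2}$,
$$\mathbb E\bigl[\mathbf 1_{\tau>t_2}\|\bar\phi\|_2^2\bigr]\le CK\ell.\tag{9}$$

**Step 6: The signal.** Define
$$\psi_-(y)=(\max(y,3)+9)^{p-1},\qquad S^-=\sum_k\psi_-(y_k)z_k.$$
Then $\psi\le\psi_-\le12\psi$. We claim that every register response satisfies
$$\mathbb E_t\Delta S^-\ge-\beta S^-/K\qquad(t<t_2).\tag{10}$$
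By monotonicity we may discard the kick and the partner's contribution to the tag. A worker is involved with probability $2/K$. If its tag is $y\le3$, then $\psi_-(y)$ is minimal, so its contribution is multiplied on average by at least $1-\beta/2$.

If $y>3$, put $Y=y+9$ and $r=9/Y\le1$. The output tags, increased by $9$, are at least
$$y/2+9=\tfrac12Y(1+r)\qquad\text{and}\qquad\omega y-3\lambda+9\ge\omega Y(1-r/3),$$
where the last inequality uses $\lambda\le2/3$. The mean multiplier is therefore at least
$$\tfrac12\omega^p(1-r/3)^{p-1}+\tfrac32\,2^{-p}(1+r)^{p-1}.$$
The two weights sum to $m(p)=1$, and the second is at least $3/8$. By the weighted AM–GM inequality, the multiplier is at least $[(1-r/3)^5(1+r)^3]^{(p-1)/8}$. The bracket is log-concave in $r$, with values $1$ at $r=0$ and $256/243$ at $r=1$. It is thus at least $1$, which proves (10).

Now take $i\in\mathcal I$ with $\tau>i+1$, and let $z=z^{(i)}$. Since $y_u^{i+1}\ge y_*$, we have $S_{i+1}^-\ge\psi_*$ and $V_{i+1}\le C(S_{i+1}^-)^2$. By (6), (10) and Paley–Zygmund, $S^-_{t_2\wedge\tau}\ge c\psi_*$ with conditional probability at least $c$.

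Call $i\in\mathcal I$ *successful* if
$$\tau\le t_2\qquad\text{or}\qquad K\sum_k\pi_k\,\psi_-(y_k^{t_2})\,z_k^{(i),t_2}\ge c\psi_*.$$
A second application of Paley–Zygmund, using (8), shows that each $i\in\mathcal I$ is successful with conditional probability at least $c$. By (4), the expected number of successful iterations is at least $c\ell$.

**Step 7: Conclusion.** Let $\mathcal G$ be the event that all of the following hold:

- no kick was deleted;
- $\tau>t_2$, and all tags at time $t_2$ are at most $2$;
- the rumor finishes by $t_2$;
- $\|\bar\phi\|_2^2\le C_3K\ell$.

Steps 1 and 3 and (9) give $\Pr(\mathcal G^c)\le o(1)+2/C_0+C/C_3$. By (4) and Cauchy–Schwarz, restricting to $\mathcal G$ reduces the expected number of successes by at most $\ell\sqrt{20\Pr(\mathcal G^c)}$. For large absolute $C_0$ and $C_3$, at least $c\ell$ remain.

On $\mathcal G\cap\{\mathcal I\ne\emptyset\}$, all tags lie in $[2^{-T},2]$ at time $t_2$ and stay there. The modified process then coincides with the original. Each successful $i$ has $\bar\phi_i\ge c\psi_*/12$, and hence $\gamma_i\ge c\psi_*/\sqrt{K\ell}$.

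The sets $\mathcal I$ for different $j$ are disjoint, and $J\ge T/(16K\ell)$. Summing over $j$ proves the lemma. ∎

## Appendix C: Proof of Theorem 2

In this appendix $\ell=\ln K$, $q=p+1/\ell$, $\nu=B/n$ and $\Gamma=2G/B$. The key lemma removes a unit discrepancy by many small shifts.

**Lemma 2.** Suppose $K\ge C$ and $q\le2$. Start from $x^0=e_u$, and write $\bar x$ for the mean entry of $x$. At each step put
$$X=\omega x_a+x_b/2,\qquad\theta=864\,\ell(q-1)^2\bar x,\qquad h=\min(X,\theta),$$
and update $x_a'=X-h$, $x_b'=(x_a+x_b)/2$. Then
$$\mathbb E\|x^r\|_q^2\le Ce^{-r/(12K\ell)}.$$
The same bound holds conditionally on $u$ being active at one prescribed step.

*Proof.* Put $\Phi=\sum_kx_k^q$, $M=\max(x_a,x_b)$, and
$$e=x_a'^q+x_b'^q-(\omega^q+2^{-q})x_a^q-2^{1-q}x_b^q.$$
If $M\le\theta/2$, then $x_a'=0$, and convexity gives $e\le0$.

Suppose $M>\theta/2$. For $y,z\ge0$,
$$(y+z)^q-y^q-z^q\le(q-1)(y+z)^{q-1}\sqrt{2yz}.$$
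To see this, normalize $y+z=1$ and use $y-y^q\le(q-1)y\ln(1/y)\le(q-1)z\sqrt y$, together with the symmetric bound. Moreover, $X\ge M/2$ gives $X^q-(X-h)^q\ge X^{q-1}h\ge\theta M^{q-1}/8$. Hence
$$\begin{aligned}
e&\le3(q-1)M^{q-1}\sqrt{x_ax_b}-\theta M^{q-1}/8\\
&\le\frac{M^q}{12\ell}+M^{q-1}\Bigl(27\ell(q-1)^2\min(x_a,x_b)-\frac\theta8\Bigr).
\end{aligned}$$

With $A_k=x_k^{q-1}\mathbf 1[x_k>\theta/2]$, both cases give
$$e\le\frac{x_a^q+x_b^q}{12\ell}+A_a\Bigl(27\ell(q-1)^2x_b-\frac\theta{16}\Bigr)+A_b\Bigl(27\ell(q-1)^2x_a-\frac\theta{16}\Bigr).$$
A uniform partner has mean value at most $2\bar x$, so the last two terms have nonpositive expectation. Since $m(q)\le1-1/(6\ell)$,
$$\mathbb E_t\Delta\Phi\le\frac2K\Bigl(m(q)-1+\frac1{12\ell}\Bigr)\Phi\le-\frac\Phi{6K\ell}.$$

Put $\Psi=\sum_kx_k^{2q}$. From $|\Delta\Phi|\le3M^q$ we get $\mathbb E_t(\Delta\Phi)^2\le18\Psi/K$. The inequality $(y+z)^{2q}\le1.02(y^{2q}+z^{2q})+C(yz)^q$ and (2) give
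$$\mathbb E_t\Delta\Psi\le-\frac\Psi{5K}+\frac{C\Phi^2}{K^2}.$$
Therefore the mean of $\Phi^2+180\Psi$ contracts by a factor $1-1/(6K\ell)$ per step. Any one prescribed step multiplies this potential by at most $C$. Finally, $\mathbb E\|x\|_q^2\le(\mathbb E\Phi^2)^{1/q}$. ∎

*Proof of Theorem 2.* Let the datasets differ in one record of worker $u$. For a large constant $C_4$, put
$$N=\lceil C_4K\ell\Lambda\rceil,\qquad\mathcal E=TK^{-2/p}\bigl(1+(p-1)\ell\bigr)^4+\Lambda^3.$$

**Step 1: Allocating shifts.** Each activation $i$ of $u$ receives one of two plans.

- The *immediate* plan has $h_i^{(i)}=1$, no other shifts, and $x^{(i)}\equiv0$.
- The *gradual* plan starts Lemma 2 from $x^{(i),i+1}=e_u$, and $h_t^{(i)}$ is the amount removed at iteration $t>i$.

Write $\tilde h_t^{(i)}=h_t^{(i)}\mathbf 1[t<i+N]$ and $\tilde h_t=\sum_i\tilde h_t^{(i)}$. Divide time into blocks of length $N$.

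First assume the hypotheses of Lemma 2. A gradual plan satisfies $h\le b_0\|x\|_q$, where $b_0=864\ell(q-1)^2K^{-1/q}$. Suppose all plans were gradual. Expanding the square, and applying Cauchy–Schwarz conditionally on each pair of activations, we would get
$$\mathbb E\tilde h_t^2\le Cb_0^2\Bigl[\frac1K\sum_{r\ge0}e^{-r/(12K\ell)}+\Bigl(\frac1K\sum_{r\ge0}e^{-r/(24K\ell)}\Bigr)^2\Bigr]\le Cb_0^2\ell^2\le\frac{C\mathcal E}T.$$

For each block $j$ that ends by time $T-2N$, let $E_j=\sum_t(\sum_{i\in\text{block }j}\tilde h_t^{(i)})^2$, computed with gradual plans. By the last display, $\sum_j\mathbb EE_j\le C\mathcal E$. We assign gradual plans to such a block if $E_j\le2N/K$. All other activations receive immediate plans.

Except with probability $\delta/2$, the schedule has four properties.

1. Every block contains at most $2N/K$ activations of $u$. This follows from the Chernoff bound.

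2. We have $\sum_j\min(E_j,2N/K)\le C\mathcal E$. Indeed, $E_j$ depends only on blocks $j$ and $j+1$, so the even terms are independent, as are the odd terms. Apply to each group the bound $\Pr(\sum Y_j>2\sum\mathbb EY_j+Mr)\le e^{-r}$, valid for independent $Y_j\in[0,M]$.

3. We have $\sum_i\sum_{t\ge i+N}\|x^{(i),t}\|_1\le\zeta:=\delta/(60KT)$. This follows from Lemma 2 and Markov's inequality, for large $C_4$.

4. If $T\ge N$, every worker $k$ is active during the last $N$ iterations. The number $r_k$ of its passive steps after its last activation satisfies $2^{r_k}\le16K/\delta$. This follows from $\Pr(r_k\ge r)\le2^{-r}$ and a union bound.

At most two blocks contribute to any $\tilde h_t$. Hence
$$\sum_t\tilde h_t^2\le C\mathcal E,\qquad\sum_{i\le t<i+N}\tilde h_t^2\le CN/K\quad\text{for every }i.\tag{11}$$

If $K<C$ or $q>2$, we use only immediate plans. Then $1/K\le CK^{-2/p}$, and (11) follows from property 1 alone. In either case, fix a schedule with the required properties.

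**Step 2: Coupling to a reference run.** At each activation $t$ of $u$, order its $n-1$ common records at random and draw $I_t\sim\mathrm{Bernoulli}(\nu)$. The batch consists of the first $B-1$ records and one more. That record is the differing one if $I_t=1$, and the $B$-th common one otherwise. At other iterations put $I_t=0$.

The *reference run* always uses the first $B$ common records, padded with a zero loss if $B=n$. It is the same for both datasets. We condition on the orderings and on the other workers' batches.

Drive the reference run by noise $\mathbf n_t$, and a true run by $\mathbf n_t-H_t^I$. The shift $H_t^I$ will depend only on $I_{\le t}$ and $\mathbf n_{<t}$. Let $\mathbf d_k$ be the difference between the two models of worker $k$, divided by $\eta\Gamma$. Before the shift, the new difference at the active worker has norm at most
$$\omega\|\mathbf d_a\|+\tfrac12\|\mathbf d_b\|+I_t.$$
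Choose the shift to move this vector toward zero by $\sum_iI_ih_t^{(i)}$, stopping if it reaches zero. By induction,
$$\|\mathbf d_k^t\|\le\sum_iI_ix_k^{(i),t}.$$
If all plans are immediate, the two runs coincide.

Otherwise we change the rule during the last $N$ iterations. At time $T-N$, property 3 gives $\sum_k\|\mathbf d_k\|\le\zeta$. Let $\mathbf e_k$ be the final difference that would remain at $k$ if every active difference were reset to zero from then on. These vectors are known at time $T-N$, and $\sum_k\|\mathbf e_k\|\le\zeta$.

We perform these resets, except that at the last activation of $k$ we set its difference to $-2^{r_k}\mathbf e_k$. This correction is halved $r_k$ times at $k$. Whatever it passes to an active partner is overwritten. So all final differences are exactly zero. Throughout this phase,
$$\sum_k\|\mathbf d_k\|\le\zeta(1+16K/\delta)\le1/(3T).$$

In both phases the shifts obey
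$$\|H_t^I\|\le\Gamma\Bigl(\sum_iI_i\tilde h_t^{(i)}+\frac1T\Bigr).\tag{12}$$
In the first phase this uses $h_t^{(i)}\le2\|x^{(i),t}\|_1$ for gradual plans, together with property 3.

**Step 3: Averaging over the batches.** Write $\mathbf n_t=\sigma(W_{t+1}-W_t)$, where $W$ is Brownian motion under a law $\mathsf P$. Let $\mathsf Q^I$ give $W$ the drift $H_t^I/\sigma$ on $[t,t+1)$, and put $\mathsf Q=\mathbb E_I\mathsf Q^I$. By Step 2, a single function of $W$ has the law of the reference output under $\mathsf P$, and that of the true output under $\mathsf Q$.

The drifts are bounded, so Girsanov's theorem gives density processes $Z_r^I$ with respect to $\mathsf P$. Their mixture $Z_r=\mathbb E_IZ_r^I$ satisfies $dZ_r=Z_r\langle\hat H_r,dW_r\rangle$, where $\hat H_r=\mathbb E_I[Z_r^IH^I_{\lfloor r\rfloor}]/(\sigma Z_r)$. By (12),
$$\|\hat H_r\|\le\frac\Gamma\sigma\Bigl(\nu\sum_iL_r^{(i)}\tilde h_{\lfloor r\rfloor}^{(i)}+\frac1T\Bigr),\qquad L_r^{(i)}=\frac{\mathbb E_I[Z_r^I\mid I_i=1]}{Z_r}.\tag{13}$$

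We use the following consequence of the exponential martingale identity. If $M$ is a continuous martingale starting at zero, with quadratic variation at most $v$, then
$$\mathbb E\exp\bigl(\alpha(M-\tfrac12\langle M\rangle)\bigr)\le e^{\alpha(\alpha-1)v/2}\qquad\text{for }\alpha\notin(0,1).\tag{14}$$

Changing $I_i$ leaves the drift before time $i$ unchanged. By (11) and (12), the squared change of drift, integrated up to time $i+N$, is at most $v_0=C\Gamma^2N/(K\sigma^2)$. The second term in the assumed bound on $\sigma$ makes $v_0\le c/\Lambda$.

The map $(P,Q)\mapsto\int(dP/dQ)^\alpha\,dQ$ is jointly convex for $\alpha\ge1$. With (14), this gives
$$\mathbb E_{\mathsf Q}\bigl(L^{(i)}_{(i+N)\wedge T}\bigr)^\alpha\le e^{\alpha^2v_0/2}.$$
Each $L^{(i)}$ is a $\mathsf Q$-martingale. Apply Doob's inequality with $\alpha=1/v_0$, and take a union bound over $i$. Except with $\mathsf Q$-probability $Te^{-1/(2v_0)}\le\delta/14$, every $L^{(i)}$ stays below $3$ until time $(i+N)\wedge T$. On that event, (11) and (13) give
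$$\int_0^T\|\hat H_r\|^2dr<v:=\frac{C\Gamma^2(\nu^2\mathcal E+1)}{\sigma^2}\le\frac{c\,\epsilon^2}{\ln(1/\delta)}.$$

Stop $Z$ when this integral reaches $v$, and let $\tilde{\mathsf Q}$ be the law with the stopped density. It is within total variation distance $\delta/14$ of $\mathsf Q$. By (14), both Rényi divergences of order $\alpha>1$ between $\tilde{\mathsf Q}$ and $\mathsf P$ are at most $\alpha v/2$.

A Rényi bound $\epsilon_0$ of order $\alpha$ implies $(\epsilon_0+\ln(1/\delta')/(\alpha-1),\delta')$-indistinguishability for every $\delta'\in(0,1)$ [15]. Optimizing over $\alpha$ shows that $\tilde{\mathsf Q}$ and $\mathsf P$ are $(\epsilon/2,\delta/14)$-indistinguishable in both directions.

The same argument applies to the other dataset, with the same reference run. Chaining the comparisons gives $(\epsilon,\delta/2)$-DP for every good schedule. Averaging over the conditioned variables, and adding the probability $\delta/2$ of a bad schedule, proves the theorem. ∎
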